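# Sharp Noise and Failure Conditions for Lag Consensus in Strongly Coupled Second-order Multi-agent Cyber-physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the lag consensus protocol of Zhang, Lizzio, Ma and Nagahara for Lipschitz second-order agents with multiplicative noise and intermittent input failures. On every leader-rooted digraph, and for strong coupling at a fixed gain ratio, we replace their two sufficient conditions by two conditions that are also necessary in the worst case, apart from equality. We identify the limiting worst-case mean-square rate. It follows that, with a minimum active time and bounded cycles, suitable gains give any prescribed rate, for any fixed noise intensities and any failure ratio below one. When only the average failure ratio is bounded and both Lipschitz constants are positive, robust gains exist exactly when that bound is below a graph-independent constant $\psi^*\approx0.7822$.

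## I. Introduction

In lag consensus, the followers of a multi-agent network reproduce the motion of a leader after a prescribed delay [2], [3]. Zhang, Lizzio, Ma and Nagahara [1] placed this problem in a cyber-physical system (CPS), where physical twins (PT) perceive their neighbors through noisy digital twins (DT) and the input fails intermittently. Their Theorem 1 gives one sufficient condition on the noise and one on the failures. These conditions force the pinned Laplacian to have a positive definite symmetric part, and the input to be active for more than half of each cycle (Remark 1).

Sufficient conditions for second-order consensus with intermittent inputs appear in [4], [5] and, with noise, in [6]. Multiplicative noise is studied in [7], [8], and randomly failing links in [9]. For a single linear plant, high gain can compensate for a large fraction of outages if they cannot recur arbitrarily fast [10]. Without that restriction, Chitour and Sigalotti [11] discovered a bifurcation: arbitrary rates are unattainable when the active fraction is small. We know of no matching necessary and sufficient conditions for the noisy nonlinear network of [1].

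We treat the network as a system with two time scales. Under strong coupling, an active period resets the velocity errors, and during a failure each source component of the graph moves like one uncontrolled agent. This view draws on singularly perturbed switched linear systems [12], [13] and on blended dynamics [14]. In our setting the drift is nonlinear, the dimension of the slow subsystem changes at each switch, and the noise may be as strong as the fast dynamics.

The contributions are as follows.

1. Under the assumptions of [1] and strong coupling, we find the sharp noise threshold, the sharp failure condition and the limiting worst-case rate (Theorem 1). Below the noise threshold, this rate depends on neither the graph nor the noise.
2. We show that the design problem of [1] is solvable under its standing assumptions alone, at any rate (Corollary 1).
3. We remove the bounds on individual periods, with gains whose dependence on the noise and Lipschitz constants is explicit (Theorem 2). The resulting bound on the average failure ratio is optimal on every graph when both Lipschitz constants are positive (Theorem 3).

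Sections II and III describe the model. Section IV states the results, Section V gives examples, and Section VI concludes. The theorems are proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The spectral radius is $\varrho(\cdot)$, and $A^s=(A+A^\top)/2$. An $N\times N$ matrix $A$ acts on $\mathbb R^{Nn}$ as $A\otimes I_n$. A set used as a subscript selects a subvector or a principal submatrix.

## II. Preliminaries and Lag Consensus

### A. Graph Theory

Let $a_{ij}>0$ if follower $i$ receives information from follower $j$, and $a_{ij}=0$ otherwise. Let $L$ be the Laplacian, $K=\mathrm{diag}\{\kappa_1,\dots,\kappa_N\}$ the matrix of pinning weights $\kappa_i\ge0$, and $\tilde L=L+K$.

**Assumption 1 (Network topology).** Every follower is reachable from the leader.

A *source component* is a strongly connected component that receives no edge from the other followers. Let $S$ be the union of these components and $R$ its complement. We use the following standard facts [16], [17].

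- The Laplacian of each source component has a positive left null vector $(\pi_i)$ with sum one.
- Zero is a semisimple eigenvalue of $L$, and the other eigenvalues have positive real parts. A vector in $\ker L$ is constant on each source component and is determined by these constants.
- Under Assumption 1, each source component contains a pinned node, and $\tilde L$ and $L_R$ are nonsingular M-matrices. Such a matrix $A$ satisfies $\Lambda A+A^\top\Lambda>0$ for some positive diagonal $\Lambda$.

For $i\in S$, let $\bar x_i$ be the $\pi$-average of $x$ over the component of $i$, and put $\bar x=(\bar x_i)_{i\in S}$. For a constant $C$ depending on $L$,
$$|x_S-\bar x|\le C|Lx|,\qquad |x|\le C(|\bar x|+|Lx|).\tag{1}$$

### B. Second-order Multi-Agent Networks

The leader obeys $\dot x_0=v_0$, $\dot v_0=f(x_0,v_0)$ in $\mathbb R^n$. With gains $c_1,c_2>0$, the followers obey
$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i)+\sum_ja_{ij}\big(c_1(x_j-x_i)+c_2(v_j-v_i)\big)+u_i .$$

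**Assumption 2 (Lipschitz condition).** $|f(x,v)-f(x',v')|\le\rho_1|x-x'|+\rho_2|v-v'|$ for given $\rho_1,\rho_2\ge0$.

For a lag $\tau\ge0$, the errors are $\tilde x_i(t)=x_i(t)-x_0(t-\tau)$ and $\tilde v_i(t)=v_i(t)-v_0(t-\tau)$. We write $\xi=(\tilde x,\tilde v)$.

## III. Lag Consensus under Random Noise and Input Failures

### A. Input Failures

A *schedule* is a deterministic sequence $0=t_0<s_0\le t_1<s_1\le\cdots$ tending to infinity. Put $\chi=1$ on the active periods $[t_k,s_k]$ and $\chi=0$ elsewhere. The accumulated failure time and the failure count are
$$T(t)=\int_0^t(1-\chi(u))\,du,\qquad m(t)=\#\{k:s_k\le t\}.$$

**Assumption 3 (Input failures).** $s_k-t_k\ge\theta$ and $t_{k+1}-t_k\le\delta$ for all $k$, where $0<\theta<\delta$ are given.

### B. Lag Consensus Protocol

The protocol of [1] is
$$u_i=-\chi\kappa_i(c_1\tilde x_i+c_2\tilde v_i)-\chi\sum_j\sigma_{ij}\big(\beta_1(x_i-x_j)+\beta_2(v_i-v_j)\big)\dot W .$$
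Here $W$ is a scalar Brownian motion modeling the DT perception error. The weight $\sigma_{ij}$ is positive when $a_{ij}>0$ and zero otherwise. Let $D$ be the Laplacian of the weights $\sigma_{ij}$. As in Theorem 1 of [1], the intensities $\beta_1,\beta_2$ are parameters separate from the gains.

### C. Problem Definition

**Definition 1.** For given $f$, leader trajectory and schedule, the network has *rate* $r\in\mathbb R$ if there is $M$ such that $\|\xi(t)\|\le Me^{-rt}|\xi(0)|$ for all $t\ge0$ and all $\xi(0)$. The *worst-case rate* $r_{\rm w}$ is the supremum of the rates that hold for every $n$, every leader trajectory, and every $f$ and schedule satisfying Assumptions 2 and 3.

**Problem 1.** Decide which gains give $r_{\rm w}>0$, and hence mean-square lag consensus, and determine $r_{\rm w}$.

## IV. Main Results: Stability Analysis

### A. Lag Error Dynamics

Subtracting the delayed leader equation gives the Itô equation of [1, Proposition 1]:
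$$d\tilde x=\tilde v\,dt,\qquad d\tilde v=\big[F-(L+\chi K)(c_1\tilde x+c_2\tilde v)\big]dt-\chi D(\beta_1\tilde x+\beta_2\tilde v)\,dW,\tag{2}$$
where $F_i=f(x_i,v_i)-f(x_0(t-\tau),v_0(t-\tau))$. The coefficients are globally Lipschitz, so solutions are unique and have locally bounded second moments.

Two quantities govern (2). The *noise index* is
$$\nu=\varrho\big((\tilde L\otimes I_N+I_N\otimes\tilde L)^{-1}(D\otimes D)\big).$$
For a gain ratio $\lambda=c_1/c_2$, the *failure gain* is
$$\Gamma(h)=\sup\big\{|y(h)|:\ |y(0)|=1,\ \dot y(0)=-\lambda y(0),\ |\ddot y|\le\rho_1|y|+\rho_2|\dot y|\big\},$$
where $y$ ranges over curves in any $\mathbb R^n$ with absolutely continuous derivative.

Put $\rho=\rho_2+\sqrt{\rho_1}$. The quantity $\sqrt{\rho_1}|y|+|\dot y|$ grows at most by the factor $e^{\rho t}$, so
$$\Gamma(h)\le1+(\lambda+\sqrt{\rho_1})\int_0^he^{\rho t}dt.\tag{3}$$
Finally, set
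$$r_*=\inf\Big\{\frac{\lambda g-\ln\Gamma(h)}{g+h}:\ g\ge\theta,\ h\ge0,\ g+h\le\delta\Big\}.$$

### B. Sharp Conditions under Strong Coupling

**Theorem 1.** Let Assumptions 1–3 hold. Fix $\lambda>0$ and $b_1,b_2\ge0$, and take $c_1=\lambda c$, $c_2=c$.

- **(a)** If $\nu b_2<1$, there is $C$ such that $r_{\rm w}\ge r_*-Cc^{-1/6}$ whenever $c\ge C$, $\beta_1^2\le b_1c$ and $\beta_2^2\le b_2c$.
- **(b)** For each $r>r_*$, we have $r_{\rm w}\le r$ for all large $c$, uniformly in $\beta_1,\beta_2$.
- **(c)** If $\nu b_2>1$ and $\beta_j^2=b_jc$ for $j=1,2$, then $r_{\rm w}\to-\infty$ as $c\to\infty$.

In particular, let $\beta_j^2=b_jc$ and let $c$ be sufficiently large. Then $r_{\rm w}>0$ if
$$\text{(i)}\quad\nu\beta_2^2<c_2,\qquad\qquad\text{(ii)}\quad\sup_{0\le h\le\delta-\theta}\Gamma(h)<e^{\lambda\theta},$$
and $r_{\rm w}<0$ if either inequality is strictly reversed.

*Proof.* See Appendix A. ∎

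**Corollary 1.** Under Assumptions 1–3, for any $\beta_1,\beta_2$ and any $r>0$, there are gains $c_1,c_2$ with $r_{\rm w}>r$.

*Proof.* By (3), $r_*\to\infty$ as $\lambda\to\infty$. Fix $\lambda$ with $r_*>r$, and apply (a) with $b_1=b_2=1/(\nu+1)$ and $c$ large. ∎

**Remark 1 (Comparison with [1]).** In this remark we use the symbols of [1, Theorem 1], with $P_1>0$ as its proof requires. Its first condition implies
$$(\beta_1^2+\beta_2^2)|D|^2<2c_2\lambda_{\min}(\tilde L^s).\tag{4}$$
This fails for all gains on the path $0\to1\to2\to3$ with $a_{21}=1$ and $a_{32}=5$, where $\tilde L^s$ is indefinite.

Next, testing $\tilde L^s$ and $R_2$ on all-ones vectors gives
$$\gamma\le2c_1c_2\,\mathrm{tr}(K)/N\le2\lambda_{\max}(R_2).$$
Hence $\bar\mu_1\le\bar\mu_2$, and the second condition of [1] forces $\theta>\delta/2$. Corollary 1 has neither restriction.

**Remark 2 (Scope).** Theorem 1 concerns large $c$ and does not replace the test of [1] at a given moderate gain. Its converse parts are worst-case statements in the sense of Definition 1. It does not decide the sign of $r_{\rm w}$ in the equality cases of (i) and (ii).

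### C. Lag Consensus without Assumption 3

Let $\omega\approx0.27846$ solve $\omega e^{1+\omega}=1$, and put $\psi^*=1/(1+\omega)\approx0.7822$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $0<\mu\le\omega$, $J=2\omega/\mu-1$ and $0<\varepsilon<1$. There are $\eta,C>0$, depending only on $L,K,D,\mu,\varepsilon$, with the following property. If $\lambda=c_1/c_2$ and
$$\frac{\rho_1}{\lambda^2}+\frac{\rho_2}{\lambda}\le\eta,\qquad\lambda+\beta_2^2+\frac{\beta_1^2}{\lambda^2}\le\eta c_2,\tag{5}$$
then for every schedule and all $t\ge0$,
$$\|(\lambda\tilde x,\tilde v)(t)\|\le CJ^{m(t)}e^{-\lambda[(1-3\varepsilon)t-(1+\mu)T(t)]}\,|(\lambda\tilde x,\tilde v)(0)|.\tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold and let $0\le\psi<1$. There is $C_0=C_0(L,K,D,\psi)$ with the following property. For $r>0$ and $\phi\ge0$, any gains satisfying
$$\lambda\ge C_0(r+\phi+\rho_2+\sqrt{\rho_1}),\qquad c_2\ge C_0(\lambda+\beta_2^2+\beta_1^2/\lambda^2)$$
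give rate $r$ for every schedule with $\limsup T(t)/t\le\psi$ and $\limsup m(t)/t\le\phi$. If $\psi<\psi^*$, one may set $\phi=0$ in the gains and drop the condition on $m$.

*Proof.* Choose $\mu,\varepsilon$ with $(1+\mu)\psi<1-3\varepsilon$ and apply (6). If $\psi<\psi^*$, the choice $\mu=\omega$ is allowed, and then $J=1$. ∎

**Theorem 3.** Let $\rho_1,\rho_2>0$. There is a linear $f$ satisfying Assumption 2 with the following property. For every graph, all gains and all noise intensities, some initial state and some schedule with $\limsup T(t)/t\le\psi^*$ give $\limsup\mathbb E|\xi(t)|=\infty$.

*Proof.* See Appendix C. ∎

Thus, under Assumption 1 and for $\rho_1,\rho_2>0$, gains that work for all admissible $f$ and all schedules of average failure ratio at most $\psi$ exist if and only if $\psi<\psi^*$. This threshold is a counterpart, for noisy nonlinear networks, of the bifurcation in [11].

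## V. Numerical Examples

**Example 1 (Nine followers).** Take the data stated in [1, Example 1]: $\rho_1=0$, $\rho_2=14.28$, $\theta=0.3$, $\delta=1$ and $D=L$. By Remark 1, no gains satisfy the conditions of [1].

The graph is acyclic, so $\tilde L$ and $D$ are simultaneously triangular, and
$$\nu=\max_{i,j}\frac{d_{ii}d_{jj}}{\tilde l_{ii}+\tilde l_{jj}}=3.$$
Condition (i) reads $3\beta_2^2<c_2$. Inequality (4) requires at least $25(\beta_1^2+\beta_2^2)<c_2$, since $|D|^2\ge50$ and $\tilde l_{77}=1$.

The bound (3) and the curve with $\ddot y=\rho_2\dot y$ give
$$1536\lambda-1\le\sup_{h\le0.7}\Gamma(h)\le1537\lambda+1.$$
So (ii) holds for $\lambda\ge37$ and is strictly reversed for $1\le\lambda\le36$.

**Example 2 (Double integrators).** If $\rho_1=\rho_2=0$, then $\Gamma(h)=|1-\lambda h|$, and (ii) becomes $\lambda(\delta-\theta)<1+e^{\lambda\theta}$. For $\theta=0.2$ and $\delta=1$, this holds at $\lambda=2$ and $\lambda=10$ but is reversed at $\lambda=6$. The admissible gain ratios therefore need not form an interval.

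## VI. Conclusion

Under strong coupling and Assumptions 1–3, noise and failures limit lag consensus separately. The noise is limited by a spectral radius of the network, and the failures by a single-agent quantity. With only an average bound on failures and positive Lipschitz constants, the critical ratio is $\psi^*$ on every leader-rooted digraph. Exact conditions at moderate coupling remain open.

## Appendix

We write $x,v$ for $\tilde x,\tilde v$, and set $c=c_2$, $z=v+\lambda x$, $\zeta=(x,z)$ and $\beta=\beta_1-\lambda\beta_2$. With $G=\lambda v+F$, equation (2) becomes
$$\dot x=z-\lambda x,\qquad dz=[G-c(L+\chi K)z]\,dt-\chi D(\beta_2z+\beta x)\,dW.\tag{7}$$

### A. Proof of Theorem 1

The constants $C,\alpha>0$ may change from line to line. They do not depend on $c$, $n$, $f$, the leader or the schedule. Note that $|G|\le C|\zeta|$. In Steps 1–3 we assume the hypotheses of (a) and take $c$ large.

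**Step 1: an active period.** Shift time so that the period is $[0,g]$, with $\theta\le g\le\delta$. Let
$$\mathcal I(Y)=\int_0^\infty e^{-t\tilde L^\top}Ye^{-t\tilde L}dt,\qquad\mathcal S(Y)=\mathcal I(D^\top YD).$$
Vectorization gives $\varrho(\mathcal S)=\nu$. As in the classical theory of generalized Lyapunov equations [15], the series $Q_1=\sum_{k\ge0}(b_2\mathcal S)^k\mathcal I(I)$ converges to a positive definite solution of
$$Q_1\tilde L+\tilde L^\top Q_1-b_2D^\top Q_1D=I.$$
Since $\beta_2^2\le b_2c$ and $\beta^2\le Cc$, Itô's formula yields
$$\begin{aligned}\tfrac{d}{dt}\mathbb E\,z^\top Q_1z&\le-c\|z\|^2+Cc(\|z\|+\|Dx\|)\|Dx\|+C\|z\|\|\zeta\|\\&\le-\tfrac c2\|z\|^2+Cc\|Dx\|^2+Cc^{-1}\|\zeta\|^2.\end{aligned}$$
Therefore
$$\|z(t)\|\le Ce^{-\alpha ct}\|z(0)\|+C\sup_{u\le t}\big(\|Dx(u)\|+c^{-1}\|\zeta(u)\|\big).\tag{8}$$
For large $c$ this gives $\sup_{u\le t}\|z\|\le C\|z(0)\|+C\sup_{u\le t}\|x\|$. We also have $\|x(t)\|\le\|x(0)\|+\int_0^t\|z\|\,du$. By Gronwall's inequality, $\|\zeta(t)\|\le C\|\zeta(0)\|$ on $[0,g]$.

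Integration by parts in (7) gives
$$c\tilde L\int_0^te^{\lambda u}z\,du=z(0)-e^{\lambda t}z(t)+\int_0^te^{\lambda u}(\lambda z+G)\,du-\int_0^te^{\lambda u}D(\beta_2z+\beta x)\,dW.$$
By the Itô isometry, the right side has norm at most $C\sqrt c\,\|\zeta(0)\|$. The integral on the left equals $e^{\lambda t}x(t)-x(0)$. Hence
$$\|x(t)-e^{-\lambda t}x(0)\|\le Cc^{-1/2}\|\zeta(0)\|,\qquad0\le t\le g.\tag{9}$$

The nodes in $S$ form a closed subsystem. Its noise index is at most $\nu$, because $\tilde L$ and $D$ are block triangular. Thus (8) also holds with $z_S$ and $D_Sx_S$ in place of $z$ and $Dx$. Since $D_S\bar x=0$, (1) gives $|D_Sx_S|\le C|Lx|$. Using (9) and $g\ge\theta$, we obtain
$$\begin{aligned}\|z_S(g)\|&\le C\|Lx(0)\|+Cc^{-1/2}\|\zeta(0)\|,\\ \|\zeta(g)\|&\le C\|x(0)\|+Cc^{-1/2}\|\zeta(0)\|.\end{aligned}\tag{10}$$

**Step 2: a failure.** Shift time so that the failure occupies $[0,h]$, with $h\le\delta$. Pathwise,
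$$z(t)=e^{-ctL}z(0)+\int_0^te^{-c(t-u)L}G\,du.$$
We have $|e^{-tL}|\le C$ and $|Le^{-tL}|\le Ce^{-\alpha t}$. Gronwall's inequality gives $|\zeta(t)|\le C|\zeta(0)|$, and then
$$|Lz(t)|\le C(e^{-\alpha ct}+c^{-1})|\zeta(0)|,\qquad|Lx(t)-e^{-\lambda t}Lx(0)|\le Cc^{-1}|\zeta(0)|.\tag{11}$$

Write $F_i=\tilde f(t,x_i,v_i)$, where $\tilde f(t,\cdot,\cdot)$ satisfies Assumption 2 and vanishes at the origin. Averaging over a source component removes the coupling. By (1),
$$|\ddot{\bar x}_i-\tilde f(t,\bar x_i,\dot{\bar x}_i)|\le C(|Lx|+|Lz|).$$
Let $y$ solve $\ddot y=\tilde f(t,y,\dot y)$ with $y(0)=\bar x_i(0)$ and $\dot y(0)=-\lambda\bar x_i(0)$. Then $|y(h)|\le\Gamma(h)|\bar x_i(0)|$. The initial velocities of $\bar x_i$ and $y$ differ by $\bar z_i(0)$. Gronwall's inequality and (11) now give
$$|\bar x(h)|\le\Gamma(h)|\bar x(0)|+C\big(|z_S(0)|+|Lx(0)|+c^{-1}|\zeta(0)|\big).\tag{12}$$

**Step 3: proof of (a).** Let $X_k=\|Lx(t_k)\|$, $Y_k=\|\bar x(t_k)\|$ and $Z_k=\|\zeta(t_k)\|$. Put $g=s_k-t_k$ and $h=t_{k+1}-s_k$. Combining (9)–(12) with (1),
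$$\begin{aligned}X_{k+1}&\le e^{-\lambda(g+h)}X_k+Cc^{-1/2}Z_k,\\Y_{k+1}&\le\Gamma(h)e^{-\lambda g}Y_k+CX_k+Cc^{-1/2}Z_k,\\Z_{k+1}&\le C(X_k+Y_k)+Cc^{-1/2}Z_k.\end{aligned}$$
By definition, $\Gamma(h)e^{-\lambda g}\le e^{-r_*(g+h)}$. Taking $h=0$ in that definition shows $r_*\le\lambda$. Hence $V_k=c^{1/6}X_k+Y_k+c^{-1/6}Z_k$ satisfies
$$V_{k+1}\le\big(e^{-r_*(g+h)}+Cc^{-1/6}\big)V_k\le e^{-(r_*-C'c^{-1/6})(g+h)}V_k,$$
where we used $\theta\le g+h\le\delta$. Since $\|\zeta(t)\|\le CZ_k$ on $[t_k,t_{k+1}]$, part (a) follows.

**Step 4: proof of (b).** We first construct a time-varying linear drift for which rate $r$ fails, and then realize it by an autonomous $f$.

Since $r>r_*$, there are admissible $g,h$ and a curve $y$ as in the definition of $\Gamma$ such that
$$e^{-\lambda g}|y(h)|>e^{-r(g+h)}.\tag{13}$$
Split $\ddot y$ in the proportion $\rho_1|y|:\rho_2|\dot y|$. This gives $\ddot y=A_1(t)y+A_2(t)\dot y$, with measurable matrices of rank at most one and $|A_j|\le\rho_j$. Solutions depend continuously on the coefficients in $L^1$. So, keeping (13), we may assume that the $A_j$ are smooth, compactly supported in $(0,h)$, and bounded by $(1-\eta)\rho_j$ for some $\eta>0$.

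Choose an orthogonal $O$ with $y(h)=|y(h)|Oy(0)$. Use the periodic schedule with active length $g$ and failure length $h$. Define $\hat A_j(t)=O^kA_j(t-s_k)O^{-k}$ on $(s_k,t_{k+1})$, and $\hat A_j=0$ elsewhere on $\mathbb R$. These functions are Lipschitz.

Consider (7) with $F_i=\hat A_1x_i+\hat A_2v_i$. Its mean solves the noise-free equation. Let $\Phi_c$ be the transition matrix of that equation over the first cycle. The transition over $k$ cycles is $O^k(O^{-1}\Phi_c)^k$, where $O$ acts on each $\mathbb R^n$ block.

Without noise the term $Dx$ is absent from (8). So the active map converges to $(x,z)\mapsto(e^{-\lambda g}x,0)$ as $c\to\infty$. The failure map also converges, by (1) and (11), because $(\bar x,\bar z)$ evolves independently of $c$. Thus $\Phi_c$ has a limit $\Phi_\infty$. Followers with equal states do not interact during a failure, so for every $z$,
$$\Phi_\infty(\mathbf 1\otimes y(0),z)=e^{-\lambda g}\big(\mathbf 1\otimes y(h),\ \mathbf 1\otimes(\dot y(h)+\lambda y(h))\big).$$
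Taking $z=\mathbf 1\otimes O^{-1}(\dot y(h)+\lambda y(h))/|y(h)|$ shows that $e^{-\lambda g}|y(h)|$ is an eigenvalue of $O^{-1}\Phi_\infty$. By (13), $\varrho(O^{-1}\Phi_c)>e^{-r(g+h)}$ for large $c$. Since $\|\zeta\|\ge|\mathbb E\zeta|$, the linear equation does not have rate $r$, whatever the noise.

If $\rho_1=\rho_2=0$, this equation is the case $f=0$. Otherwise, add one coordinate to serve as a clock, and write an agent's state as $((x^0,x'),(v^0,v'))$. Let $\mathcal P$ be the projection onto the centered ball of radius $\epsilon$ in $\mathbb R^n$. If $\rho_1>0$, set
$$f=\big(0,\ \hat A_1(x^0)\mathcal Px'+\hat A_2(x^0)\mathcal Pv'\big),\qquad x_0(t-\tau)=(t,0).$$
If $\rho_1=0<\rho_2$, set $f=(1,\hat A_2(v^0)\mathcal Pv')$ and $x_0(t-\tau)=(t^2/2,0)$. The Lipschitz constant in the clock variable is $O(\epsilon)$, so Assumption 2 holds for small $\epsilon$.

If the clock errors start at zero, they remain zero. The other errors then solve the linear equation until one of them leaves the ball. Multiply the initial error by a factor tending to zero. On each bounded time interval, the events on which no exit occurs increase to an event of probability one. By monotone convergence, rate $r$ for $f$ would imply rate $r$ for the linear equation. This proves (b).

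**Step 5: proof of (c).** Take $n=1$, $f=0$ and $\chi\equiv1$. For $a\ge0$, let
$$\mathcal T_a(X)=b_2\int_0^\infty e^{-at}e^{-t\tilde L}DXD^\top e^{-t\tilde L^\top}dt.$$
Its spectral radius is continuous in $a$, equals $\nu b_2>1$ at $a=0$, and tends to zero as $a\to\infty$. Choose $a>0$ at which it equals one.

The map $\mathcal T_a$ preserves the cone of positive semidefinite Hermitian matrices. By the Perron–Frobenius theorem for cones [16], its spectral radius is an eigenvalue with an eigenvector in that cone. Taking real parts gives a real symmetric $X_0\ne0$ with $\mathcal T_aX_0=X_0$, that is,
$$-\tilde LX_0-X_0\tilde L^\top+b_2DX_0D^\top=aX_0.$$

The matrix $\mathbb E\zeta\zeta^\top$ solves a linear equation $\dot X=\mathcal A_cX$ on symmetric matrices. For each choice of the signs of $\beta_1,\beta_2$, the operator $c^{-1}\mathcal A_c$ converges to
$$X\mapsto HX+XH^\top+UXU^\top,\qquad H=\begin{pmatrix}0&0\\0&-\tilde L\end{pmatrix},\quad U=\frac1{\sqrt c}\begin{pmatrix}0&0\\\beta D&\beta_2D\end{pmatrix},$$
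where $U$ does not depend on $c$. The limit has the eigenvector $\mathrm{diag}\{0,X_0\}$ with eigenvalue $a$. For large $c$, $\mathcal A_c$ therefore has an eigenvalue with real part at least $ac/2$. The matrices $\zeta(0)\zeta(0)^\top$ span the symmetric matrices, so $r_{\rm w}\le-ac/4$.

Finally, (ii) gives $r_*>0$, and its strict reversal gives $r_*<0$. The last assertion of the theorem thus follows from (a)–(c). ∎

### B. Proof of Theorem 2

Replace $t$ by $\lambda t$ and $x$ by $\lambda x$. The parameters $(\lambda,c,\rho_1,\rho_2,\beta_1^2,\beta_2^2)$ become
$$(1,\ c/\lambda,\ \rho_1/\lambda^2,\ \rho_2/\lambda,\ \beta_1^2/\lambda^3,\ \beta_2^2/\lambda).$$
We may therefore assume $\lambda=1$. Then (5) reads $\rho_1+\rho_2\le\eta$ and $1+\beta_1^2+\beta_2^2\le\eta c$. Constants now depend only on $L,K,D,\mu,\varepsilon$.

**Step 1: a quadratic form for both modes.** We construct $Q>0$ such that
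$$2z^\top Q(L+\chi K)z\ge\Delta^2:=|Lz|^2+\chi|z|^2,\qquad\chi\in\{0,1\}.\tag{14}$$
Along $\dot z=-(L+\chi K)z$, the form $q_S=\sum_{i\in S}\pi_i|z_i|^2$ satisfies
$$-\dot q_S=\sum_{i,j\in S}\pi_ia_{ij}|z_i-z_j|^2+2\chi\sum_{i\in S}\pi_i\kappa_i|z_i|^2\ge\alpha\big(|L_Sz_S|^2+\chi|z_S|^2\big),$$
because every source component contains a pinned node.

Put $e=L_R^{-1}(Lz)_R$, which has the form $z_R+H_0z_S$ for a constant matrix $H_0$. Then
$$\dot e=-(L_R+\chi K_R)e+\chi K_RH_0z_S-H_0(L_S+\chi K_S)z_S.$$
Take a positive diagonal $\Lambda$ with $\Lambda L_R+L_R^\top\Lambda\ge2I$. Since $\Lambda K_R\ge0$,
$$\tfrac d{dt}\,e^\top\Lambda e\le-|e|^2+C\big(|L_Sz_S|^2+\chi|z_S|^2\big).$$
For large $A$, a multiple of $Aq_S+e^\top\Lambda e$ satisfies (14). Denote it by $q(z)=z^\top Qz$. If $R$ is empty, omit $e$.

**Step 2: norms adapted to free motion.** Following the usual construction of extremal norms [18], define for $b>0$
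$$M_b(y,z)=\sup_{t\ge0}e^{-bt}|y+t(z-y)|.$$
This norm on $\mathbb R^{2n}$ is equivalent to the Euclidean one, with constants depending only on $b$. It has three properties.

- **(M1)** $M_b\big((y,z)+h(z-y,z-y)\big)\le e^{bh}M_b(y,z)$ for $h\ge0$.
- **(M2)** $M_{\omega+\varepsilon}(y,z)\ge|y|$, with equality when $|z|\le\varepsilon|y|$.
- **(M3)** $M_{\omega+\varepsilon}\le M_{\mu+\varepsilon}\le JM_{\omega+\varepsilon}$.

Property (M1) follows by shifting $t$.

For (M2), the line $t-1$ is tangent to $e^{\omega t}$ at $t=1+1/\omega$. Hence $|1-t|+\varepsilon t\le e^{\omega t}+\varepsilon t\le e^{(\omega+\varepsilon)t}$ for $t\ge0$.

For (M3), let $k=(\omega+\varepsilon)/(\mu+\varepsilon)\in[1,\omega/\mu]$. The identity $y+tv=k(y+tv/k)-(k-1)y$ gives $M_{\mu+\varepsilon}\le(2k-1)M_{\omega+\varepsilon}$.

**Step 3: the linear noise-free network.** Consider
$$\dot x=z-x,\qquad\dot z=z-x-c(L+\chi K)z.\tag{15}$$
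Let $(M,a)=(M_{\omega+\varepsilon},-1)$ during active periods and $(M,a)=(M_{\mu+\varepsilon},\mu+\varepsilon)$ during failures. Put
$$p_i=M(\bar x_i,z_i),\qquad p=\sum_{i\in S}\pi_ip_i.$$
We claim that between switches the right derivative satisfies
$$\dot p\le ap+C(|Lx|+\Delta).\tag{16}$$

The velocity of $(\bar x_i,z_i)$ is
$$(\bar z_i-\bar x_i,\ z_i-x_i)+c\sum_ja_{ij}(0,z_j-z_i)+c\chi\kappa_i(0,-z_i).$$
The directional derivative of a norm is sublinear in the direction, so the three terms may be bounded separately.

*Coupling term.* If $i\in S$ and $a_{ij}>0$, then $\bar x_j=\bar x_i$. By convexity, the direction $(0,z_j-z_i)$ contributes at most $p_j-p_i$. These bounds cancel, since $\sum_{i,j\in S}\pi_ia_{ij}(p_j-p_i)=0$.

*Pinning term.* By convexity and (M2), the direction $(0,-z_i)$ contributes at most $M(\bar x_i,0)-p_i\le0$.

*First term.* During a failure, (1) shows that it differs from $(z_i-\bar x_i,z_i-\bar x_i)$ by at most $C(|Lx|+|Lz|)$, and (M1) applies. During an active period, it differs from $-(\bar x_i,z_i)+(0,-\bar x_i)$ by at most $C(|Lx|+|z|)$. The direction $-(\bar x_i,z_i)$ contributes $-p_i$. The direction $(0,-\bar x_i)$ contributes zero if $|z_i|<\varepsilon|\bar x_i|$, by (M2), and at most $C|z_i|/\varepsilon$ otherwise. This proves (16).

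From (1), (14), (16) and Young's inequality,
$$\begin{aligned}\tfrac d{dt}p^2&\le(2a+\varepsilon)p^2+C_1(|Lx|^2+\Delta^2),\\\tfrac d{dt}|Lx|^2&\le-(2-\varepsilon)|Lx|^2+\Delta^2/\varepsilon,\\\tfrac d{dt}(|x|^2+q)&\le-(2-\varepsilon)(|x|^2+q)+C_2p^2+(C_2-c)\Delta^2.\end{aligned}$$
The last line uses $|z|\le C(p+\Delta)$. Define
$$V=p^2+\frac{C_1}\varepsilon|Lx|^2+\frac\varepsilon{C_2}\big(|x|^2+q(z)\big).$$
This function is equivalent to $|\zeta|^2$. Since $a\ge-1$, we have $\dot V\le2(a+\varepsilon)V$ once $c$ exceeds a constant, which is ensured by small $\eta$. By (M3), $V$ grows by at most the factor $J^2$ when a failure starts, and does not grow when it ends.

Put $\Theta(t)=J^{m(t)}e^{-(1-3\varepsilon)t+(1+\mu)T(t)}$. The transition matrix of (15) then satisfies
$$|\Psi(t,u)|\le Ce^{-\varepsilon(t-u)}\Theta(t)/\Theta(u),\qquad t\ge u.\tag{17}$$

**Step 4: noise and nonlinearity.** Let $\zeta$ solve (7). Fix a finite horizon, and let $Y<\infty$ be the supremum of $\|\zeta(t)\|/\Theta(t)$ over it. Define $w$ by $w(0)=0$ and
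$$dw=-\big(I+c(L+\chi K)\big)w\,dt-\chi D(\beta_1x+\beta_2v)\,dW.$$
By (14) and Itô's formula,
$$\tfrac d{dt}\mathbb Eq(w)\le-(2+\alpha c\chi)\mathbb Eq(w)+C\eta c\chi\,\Theta^2Y^2.$$
The function $e^t\Theta(t)$ is nondecreasing. Therefore
$$\|w(t)\|^2\le C\eta\,\Theta(t)^2Y^2\int_0^tc\chi(u)e^{-\alpha c\int_u^t\chi}du\le C\eta\,\Theta(t)^2Y^2.$$

The pair $(x,z-w)$ solves (15) pathwise, with the added forcing $(w,2w+F)$. Variation of constants, (17) and $\|F\|\le C\eta\|\zeta\|$ give
$$Y\le C|\zeta(0)|+C(\sqrt\eta+\eta)Y.$$
For small $\eta$ we obtain $Y\le2C|\zeta(0)|$ on every horizon. This is (6). ∎

### C. Proof of Theorem 3

Take $n=1$, $a=\min\{\sqrt{\rho_1},\rho_2/2\}$ and $f(x,v)=2av-a^2x$. Fix $i\in S$ and put $y(t)=e^{-at}\mathbb E\bar x_i(t)$. The function $y$ is $C^1$, and $\ddot y=0$ during failures. The mean of (2) solves a linear equation with bounded coefficients, so $y$ is bounded on bounded intervals, uniformly in the schedule. Choose an initial state with $y(0)=1$ and $\dot y(0)=0$.

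**Step 1: a schedule with ratio $\psi\in(\psi^*,1)$.** Let $h_*=1+1/\omega$. As $A\to\infty$,
$$d:=1+\omega+\frac A\psi\ln\Big(1-\frac{(1-\psi)h_*}A\Big)\longrightarrow(1+\omega)\Big(1-\frac{1-\psi}{\omega\psi}\Big)>0.$$
Fix $A>h_*$ with $d>0$, and put $B_0=2A/a$.

Start at a time $u$ with $y(u)\ne0$, and introduce a budget $B$ with $B(u)=B_0$. While the input is active, $B$ increases at rate $\psi$ and is capped at $B_0$. During failures it decreases at rate $1-\psi$. Keep the input active until $\dot y/y\le-A/B$. Then impose a failure of length $h_*B/A$, and repeat. The rule uses only expectations, so the schedule is deterministic.

Each failure multiplies $B$ by $1-(1-\psi)h_*/A>0$. Hence $0<B\le B_0$, and
$$T(t)-T(u)\le\psi(t-u)+B_0.\tag{18}$$
Each failure multiplies $y$ by a number at most $1-h_*=-e^{1+\omega}$. It ends with $\dot y/y>0$, so the next active period has positive length. Inside active periods $\dot y/y>-A/B$, so $y$ does not vanish there.

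Consider $\Omega=\ln|y|+(A/\psi)\ln B$. Each failure increases $\Omega$ by at least $d$. During active periods, $\dot\Omega\ge0$ while $B<B_0$, and $\dot\Omega\ge-A/B_0=-a/2$ while $B=B_0$. Thus, at an active time $t$ after $k$ failures,
$$\ln|y(t)|\ge\ln|y(u)|+kd-a(t-u)/2.$$
Since $y$ is locally bounded, failures cannot accumulate in finite time. The same inequality shows that $|\mathbb E\bar x_i(t)|=e^{at}|y(t)|\to\infty$ along active times.

**Step 2: the ratio $\psi^*$.** Let $\psi_j\downarrow\psi^*$, with corresponding caps $B_0^{(j)}$. In stage $j$, apply Step 1 with $\psi_j$. End the stage at a time $u_j$ inside an active period such that
$$|\mathbb E\bar x_i(u_j)|\ge j,\qquad u_j\ge j\sum_{l\le j+1}B_0^{(l)}.$$
Summing (18) over the stages gives $\limsup T(t)/t\le\psi^*$, while $\mathbb E|\xi(u_j)|\to\infty$. ∎
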